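# Learning Deterministic Automata from Data Streams Requires Storing the Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Streaming algorithms for learning Probabilistic Deterministic Finite Automata (PDFA) replace the sample by sketches whose size depends on the distinguishability of the target. A learner that just stores $O(n\log n)$ strings needs no such parameter to learn $n$ states, but it uses $O(Ln\log n)$ bits when strings have expected length $L$. We prove that, up to a constant factor, no sketch does better. Over any fixed alphabet with at least two letters, and for $n\le L\le 2^{\sqrt n}$, every one-pass learner for PDFA needs $\Omega(Ln\log n)$ bits or $2^{\Omega(\sqrt n)}$ examples. For ordinary DFA under the uniform distribution, and $n\log n\le L\le n^{cn}$, the same memory is needed unless the learner reads $n^{\Omega(n)}$ examples. The bounds are unconditional and allow arbitrary hypotheses and unlimited computation. They extend to change detection. The proof constructs automata whose outputs on random strings form an extractor with parameters of optimal order.

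## 1 Introduction

A finite automaton is a short summary of a possibly huge collection of sequences, and one would like to infer it without keeping the collection. This matters most when the sequences are long and arrive continuously, as with execution traces or user sessions. In the data stream model each example is seen once, and the learner pays for whatever it remembers.

Balle, Castro and Gavaldà (2014) gave the first PAC learner for PDFA in this model. It keeps a sketch of frequent strings or prefixes at every state. Its memory grows like $1/\mu$ and its sample size like $1/\mu^2$, where the distinguishability $\mu$ measures how different the states of the target are. As they point out, $\mu$ can be exponentially small in the number of states. The dependence on $\mu$ is usually justified by the conjectured hardness of noisy parity. That conjecture concerns running time, and does not tell us how much of the stream has to be remembered.

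There is a wide range of possible answers. Over a fixed alphabet, the transition graph of an $n$-state automaton takes about $n\log n$ bits, and about $n\log n$ examples suffice to learn it to constant accuracy. If the examples have length $L$, they take $L$ times more space than the graph. The factor $L$ looks avoidable, since the target itself processes a string of any length with $\log n$ bits. A learner might also save memory by reading more examples.

In this paper we show that the factor cannot be avoided. Up to a constant, a learner needs as much memory as the entire batch sample occupies, and a subexponential number of extra examples does not help. In particular, there is no learner for all PDFA that uses polynomially many examples and memory $\mathrm{poly}(n)\cdot L^{0.99}$.

Section 2 gives definitions, reviews earlier work and summarizes the results. Section 3 describes the hard automata, and Section 4 shows that their outputs look random to algorithms with limited memory. Sections 5 and 6 derive the bounds for DFA and PDFA. Section 7 treats distinguishability and change detection, and Section 8 concludes. A group-theoretic ingredient is proved in the Appendix.

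## 2 Our Results and Related Work

### 2.1 Notation

Logarithms are in base 2, and $[m]=\{1,\dots,m\}$. The alphabet is $\Sigma$, with $k=|\Sigma|\ge2$. We write $n$ for a bound on the number of states, $L$ for an integer length parameter, and
$$N=kn\log n .$$
Constants, including those hidden by $O(\cdot)$ and $\Omega(\cdot)$, are absolute unless the alphabet is said to be fixed. We do not optimize them. Group representations are finite-dimensional and unitary.

### 2.2 Automata in the PAC Framework

A PDFA starts in its initial state. At each step it either stops or emits a letter, with probabilities that depend on the current state. The state and the letter determine the next state. We consider PDFA that stop with probability one from every state, so that each state $q$ defines a distribution $D_q$ on $\Sigma^\star$. A PDFA is identified with the distribution of its initial state. It is *$\mu$-distinguishable* if for all states $q\ne q'$ some string $u$ has $|D_q(u\Sigma^\star)-D_{q'}(u\Sigma^\star)|\ge\mu$.

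We fix the accuracy and confidence parameters at $1/4$. An algorithm *learns* a class of PDFA if, given independent examples from any $D$ in the class, with probability at least $3/4$ it outputs a distribution $\hat D$ with
$$\mathrm L_1(D,\hat D)=\sum_u|D(u)-\hat D(u)|\le 1/4 .$$
For DFA, examples are uniform strings of $\Sigma^L$ labeled by the target. The learner must output, with probability at least $3/4$, a classifier of error at most $1/4$. Hypotheses need not be automata in either case.

### 2.3 The Data Stream Framework

A streaming algorithm with memory $s$ reads $T$ items and keeps a state in $\{0,1\}^s$. Each new state is an arbitrary function of the old state, the current item, the time, and a random seed independent of the stream. The output is an arbitrary function of the last state and the seed.

Thus only the information carried from one example to the next is charged. The current example, the work space used on it, the seed and the hypothesis are all free. An algorithm that stops early can record its stopping time in $O(\log T)$ more bits, which is negligible in our bounds.

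### 2.4 Related Work

Clark and Thollard (2004) proved that distinguishable PDFA are PAC learnable by state merging. Streaming versions are due to Balle et al (2014), who use Space-Saving sketches, and to Baumgartner and Verwer (2026), who use Count-Min sketches. On the negative side, Kearns et al (1994) embedded noisy parities in PDFA, and Balle et al (2013) proved lower bounds for a query model that captures state merging. Flammarion et al (2026) study the space needed to generate from a regular language presented by an adversary, which is a different model.

Raz (2016) proved that learning parities on $n$ bits takes $\Omega(n^2)$ memory or $2^{\Omega(n)}$ examples. Parities have automata with $O(n)$ states, so this bound applies to DFA and PDFA. For a fixed alphabet and constant accuracy it is the best previous bound that we know, and it does not grow with $L$. The spectral method of Raz (2017) gives at most the square of the description length of the target. Garg, Raz and Tal (2018) and Beame et al (2018) passed that barrier, for example for low-degree polynomials. We use the theorem of Garg et al (2018) as a black box. Our task is to meet its hypothesis with automata that read unstructured strings much longer than their own description. Memory bounds for distinguishing problems were studied by Garg, Kothari and Raz (2020).

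Giapitzakis et al (2025) obtain statistical query lower bounds by viewing *two* automata run on a random string as a random walk on a product of symmetric groups. Their alphabet has polynomial size. We take the same view, but must control many automata at once, over a fixed alphabet and at a constant rate per letter.

This calls for expanding generators of large powers of alternating groups, a subject studied by Bartholdi and Kassabov (2023) and Jezernik (2026); see Lubotzky and Shomroni (2026) for groups of Lie type. The construction of Bartholdi and Kassabov has quasi-polynomially many factors, which is too few for us, so the Appendix proves the statement we need. It rests on Kassabov (2007a) and adapts the valuation argument for relative property (T) developed by Burger (1991), Shalom (1999) and Kassabov (2007b).

### 2.5 Our Contributions

Our first result concerns DFA, for which there are three obvious learners.

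| Strategy | Memory | Examples |
|---|---|---|
| Store the sample | $O(NL\log k)$ | $O(N)$ |
| Keep one bit per automaton | $2^{O(N)}$ | $O(N)$ |
| Try the automata one by one | $O(N)$ | $2^{O(N)}$ |

Theorem 5.1 says that for $L\ge N$ every learner uses memory $\Omega(N\min\{L,2^{\Omega(N)}\})$ or reads $2^{\Omega(N)}$ examples. Over a fixed alphabet, therefore, nothing improves on these strategies except in constant factors and constants in exponents. For long strings, memory and sample size cannot both be $n^{o(n)}$.

Our second result answers the question in the introduction. Fix an alphabet and $0<\theta<1$, and let $n\le L\le 2^{n^\theta}$. By Theorem 6.1 and Proposition 6.2, the memory needed to learn PDFA with $n$ states and expected length at most $L$ is
$$\Theta(Ln\log n)$$
for every sample budget between $Cn\log n$ and $2^{cn^{1-\theta}}$. Here the constants may depend on $\theta$ and the alphabet.

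Finally, Section 7 shows what happens below this memory threshold. Over alphabets of sufficiently large constant size, the sample size must grow like $1/\mu^2$ until it reaches the exponential bound, whereas above the threshold it need not depend on $\mu$ at all. Also, a change of $\mathrm L_1$ size 1 from a known PDFA can remain undetected for an exponentially long time.

## 3 A Family of Automata that Mix Together

We want many automata that behave independently when all of them read the same random string. Let $\mathrm{Alt}(w)$ be the group of even permutations of $[w]$. A family of permutation automata on $[w]$, indexed by a set $X$, is given by one element $g_\sigma=(g_\sigma(x))_{x\in X}$ of $\mathrm{Alt}(w)^X$ for each letter $\sigma$. The following is proved in the Appendix.

**Theorem 3.1.** *There are constants $w_0,k_0,c_0>0$ and $1/2\le\lambda<1$ with the following property. For every $w\ge w_0$ and every alphabet $\Gamma$ with $|\Gamma|\ge k_0$, there are a set $X$ with $\log|X|\ge c_0|\Gamma|w\log w$ and elements $g_\sigma\in\mathrm{Alt}(w)^X$ such that*
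$$\Big\|\frac1{|\Gamma|}\sum_{\sigma\in\Gamma}\rho(g_\sigma)\Big\|\le\lambda$$
*for every representation $\rho$ of $\mathrm{Alt}(w)^X$ without nonzero invariant vectors.*

Fix such a family with $w$ even, and write $h=\log|X|$. We enlarge $w_0$ and $k_0$ whenever convenient. In particular we assume $w\ge256$, $h\ge4w$, and that $k_0\ge4$ is an integer. Fix also $\varphi:[w]\to\{\pm1\}$ with $\sum_i\varphi(i)=0$. For a string $u=\sigma_1\cdots\sigma_l$, put $g_u=g_{\sigma_l}\cdots g_{\sigma_1}$.

Our targets run in $J$ stages, each with its own member of the family. A *key* is a tuple $z=(z_1,\dots,z_J)\in X^J$, an *input* is a tuple $a=(u_1,\dots,u_J)$ of strings over $\Gamma$, and the *label* is
$$M(a,z)=\varphi\big(g_{u_J}(z_J)\cdots g_{u_1}(z_1)(1)\big).$$
One stage will be enough for DFA. A small PDFA cannot count to $L$, so each of its stages will have geometric length. Using many stages prevents the learner from waiting for an unusually short example.

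Given keys $z^1,\dots,z^K$, we call stage $i$ *free* if some element of $X$ occurs exactly once among $z^1_i,\dots,z^K_i$.

**Lemma 3.2.** *If the strings $u_i$ are independent and uniform in $\Gamma^{l_i}$, then*
$$\Big|\mathbb E_a\prod_{j=1}^KM(a,z^j)\Big|\le w^{K/2}\prod_{i\text{ free}}\lambda^{l_i}.$$

*Proof.* Let $\rho_i$ be the representation of $\mathrm{Alt}(w)^X$ on $(\mathbb C^w)^{\otimes K}$ in which $g$ acts on the $j$th factor by the permutation matrix of $g(z^j_i)$. Let $A_i$ be the average of $\rho_i(g_\sigma)$ over $\sigma$. The expectation equals
$$\langle\varphi^{\otimes K},\,A_J^{l_J}\cdots A_1^{l_1}e_1^{\otimes K}\rangle .$$
Let $W\subset\mathbb C^w$ consist of the vectors with sum zero. The space $W^{\otimes K}$ and its orthogonal complement are invariant under every $\rho_i$. The vector $\varphi^{\otimes K}$ lies in $W^{\otimes K}$ and has norm $w^{K/2}$. So we may replace $e_1^{\otimes K}$ by its projection on $W^{\otimes K}$, which has norm at most 1.

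If $x$ occurs exactly once at stage $i$, then the factor of $\mathrm{Alt}(w)^X$ indexed by $x$ acts on $W^{\otimes K}$ as a direct sum of copies of $W$. There is then no nonzero invariant vector, and $A_i$ has norm at most $\lambda$ on this space. The other $A_i$ have norm at most 1. ∎

### 3.1 Example: Why Parities Are Not Enough

For $z\in\{0,1\}^m$, consider the automaton with $2m$ states that adds, modulo 2, the bits in the positions $i$ with $z_{i\bmod m}=1$. A string of any length can be replaced by its $m$ sums over the residue classes. This is a perfect sketch, and $O(m^2)$ bits suffice for learning whatever $L$ is.

The sketch exists because the labels of different automata are related: the labels under $z$ and $z'$ determine the label under $z+z'$. With one stage of length $L$, Lemma 3.2 excludes relations among as many as $\Omega(L/\log w)$ of our automata.

## 4 Pseudorandom Labels in Data Streams

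Put $H=Jh$. Let $Z\subseteq X^J$ be a maximal set of keys any two of which differ in more than $J/64$ stages. At most $2^J|X|^{J/64}$ keys are within distance $J/64$ of a given one. Since $J\le H/64$, this gives
$$|Z|\ge2^{H-H/32}.\tag{1}$$

We call a distribution $P$ on inputs *$l$-admissible* if:

1. it has finite support and rational probabilities;
2. given their lengths, the strings $u_i$ are independent and uniform;
3. with probability one, at most $J/128$ of the strings are shorter than $l$.

Fix such a $P$ and a number $\Lambda$ with
$$4\log w\le\Lambda\le\min\Big\{\frac{Jl}{128}\log\frac1\lambda,\ 2^{h/4}\Big\},\tag{2}$$
and let $R=\min\{\Lambda,H\}$. Since $R\ge4\log w_0$, we may assume that $R$ exceeds any given constant.

In the *real stream*, $z$ is drawn uniformly from $Z$, and the items are $(a,M(a,z))$ for independent $a\sim P$. In the *null stream*, the labels are replaced by independent uniform signs.

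**Theorem 4.1.** *There is a constant $c_1>0$ such that, for every streaming algorithm with memory at most $c_1\Lambda H$ that reads at most $2^{c_1R}$ items, the probabilities of accepting the real stream and the null stream differ by at most $2^{-c_1R}$.*

### 4.1 Analysis

A matrix $M:A\times Z\to\{\pm1\}$ is a *$(k',\ell',r')$-$L_2$-extractor* if, for every distribution $p$ on $Z$ with $\sum_zp(z)^2\le2^{2\ell'}/|Z|$, at most a fraction $2^{-k'}$ of the rows $a$ satisfy $|\sum_zp(z)M(a,z)|\ge2^{-r'}$. We use Theorem 1 of Garg et al (2018), with its constants left unspecified.

**Theorem 4.2** (Garg, Raz and Tal)**.** *There are constants $c,C>0$ as follows. Let $M$ be a $(k',\ell',r')$-$L_2$-extractor with $\ell'\le\log|Z|$ and $b=\min\{k',\ell',r'\}\ge C$. Let $z$ be uniform in $Z$. Suppose a deterministic streaming algorithm has memory at most $ck'\ell'$ and reads at most $2^{cb}$ items $(a,M(a,z))$, with independent uniform $a\in A$. Then it outputs $z$ with probability at most $2^{-cb}$.*

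By repeating inputs, we regard $P$ as the uniform distribution on a finite set of rows $A$.

Call a tuple of keys *good* if more than $J/64$ stages are free, and *bad* otherwise. For a good tuple, more than $J/128$ stages are both free and of length at least $l$. Conditioning on the lengths and using Lemma 3.2 and (2), we get
$$\Big|\mathbb E_{a\sim P}\prod_{j=1}^KM(a,z^j)\Big|\le w^{K/2}2^{-\Lambda}\qquad\text{for good tuples.}\tag{3}$$

**Lemma 4.3.** *On $A\times Z$, the matrix $M$ is a $(\Lambda/64,\,H/64,\,R/256)$-$L_2$-extractor.*

*Proof.* Let $p$ be a distribution on $Z$ with $\sum p(z)^2\le2^{H/32}/|Z|$. By (1), $\sum p(z)^2\le2^{-H+H/16}$. We bound the $K$th moment of $B(a)=\sum_zp(z)M(a,z)$ for the even number $K=2\lceil\Lambda/(2H)\rceil$. Note that
$$\Lambda/H\le K\le\Lambda/H+2\le2^{h/4}.$$

We first count bad tuples. A tuple in $X^K$ in which no element occurs exactly once takes at most $K/2$ values. The fraction of such tuples is at most
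$$|X|^{-K/2}(K/2)^K\le2^{-hK/4-K}.$$
A bad tuple of keys has at least $J/2$ stages that are not free. Since $K\geq 2$, the fraction of bad tuples in $(X^J)^K$ is at most
$$2^J\,2^{-(hK/4+K)J/2}\le2^{-HK/8}.$$
By the Cauchy–Schwarz inequality, the probability of a bad tuple under $p^{\otimes K}$ is at most
$$\big(2^{-H+H/16}\big)^{K/2}\big(2^{HK-HK/8}\big)^{1/2}=2^{-HK/32}\le2^{-\Lambda/32}.$$

For good tuples, the bound in (3) is at most $2^{-\Lambda/2}$, because
$$\frac K2\log w\le\frac{\Lambda\log w}{2H}+\log w\le\frac\Lambda2 .$$
Expanding the power now gives $\mathbb E_aB(a)^K\le2^{1-\Lambda/32}$. Finally, $RK\le R\Lambda/H+2R\le3\Lambda$. Markov's inequality yields
$$\mathbb P_a\big[|B(a)|\ge2^{-R/256}\big]\le2^{1-\Lambda/32+3\Lambda/256}\le2^{-\Lambda/64},$$
as we may assume $\Lambda\ge256$. ∎

*Proof of Theorem 4.1.* By Lemma 4.3 and Theorem 4.2, there is a constant $0<c_2\le1$ such that an algorithm with memory at most $c_2\Lambda H$, reading at most $2^{c_2R}$ real items, finds $z$ with probability at most $2^{-c_2R}$. Set $c_1=c_2/8$ and suppose that some algorithm reading $T$ items violates the theorem. By fixing its seed we may assume that it is deterministic.

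We use the standard hybrid argument. Let $q_t$ be the acceptance probability when the first $t$ items are real and the rest are null. For some $t<T$ we have $|q_{t+1}-q_t|\ge2\eta$, where $\eta=2^{-2c_1R-1}$.

For a memory state $s$ after $t$ items, let $f_s(a,b)$ be the acceptance probability when the next item is $(a,b)$ and the later ones are null. Put $\psi_s(a)=(f_s(a,1)-f_s(a,-1))/2$, and write $\langle\psi_s,M_z\rangle=\mathbb E_a\psi_s(a)M(a,z)$. If $s$ is the state reached after $t$ real items, then
$$q_{t+1}-q_t=\mathbb E_{z,s}\langle\psi_s,M_z\rangle .$$
Hence, with probability at least $\eta$, the key belongs to the list
$$Z_s=\{z\in Z:|\langle\psi_s,M_z\rangle|\ge\eta\}.$$

These lists are short. Two distinct keys of $Z$ form a good pair, so (3) gives
$$|\langle M_z,M_{z'}\rangle|\le w2^{-\Lambda}\le2^{-3\Lambda/4}\le\eta^2/2 .$$
Since $|\psi_s|\le1$, a suitable choice of signs gives
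$$|Z_s|^2\eta^2\le\Big\|\sum_{z\in Z_s}\pm M_z\Big\|^2\le|Z_s|+|Z_s|^2\eta^2/2 .$$
Thus $|Z_s|\le2/\eta^2$.

Now run the algorithm on $t$ real items and output a random member of $Z_s$, or any key if the list is empty. This finds $z$ with probability at least $\eta^3/2=2^{-6c_1R-4}>2^{-c_2R}$. Fixing the best output for each $s$ makes the procedure deterministic, and we have a contradiction. ∎

## 5 The Memory Needed to Learn DFA

With a single stage we obtain a lower bound that holds even for weak learning.

**Theorem 5.1.** *There are constants $c,C>0$ such that, for all $k\ge2$, $n\ge C$ and $L\ge C\log n$, some distribution over DFA with at most $n$ states has the following property. Suppose a streaming algorithm has memory at most*
$$cN\min\{L,2^{cN}\}$$
*and reads at most $2^{c\min\{L,N\}}$ labeled uniform strings of length $L$. Then the expected accuracy of its hypothesis is at most $1/2+2^{-c\min\{L,N\}}$. In particular, it does not learn DFA with $n$ states.*

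*Proof.* Let $b$ be the least integer with $k^b\ge k_0$, and put $\Gamma=\Sigma^b$. Then $b=O(1)$, and fewer than $2k_0$ strings over $\Sigma$ are shorter than $b$. Let $w$ be the largest even integer not exceeding $n/(2k_0)$. Take $J=1$, $l=\lfloor L/b\rfloor$, and $P$ uniform on $\Gamma^l$.

For a key $z$, consider the DFA whose state consists of an element $i\in[w]$, initially 1, and the current incomplete block of letters. When a block $\sigma\in\Gamma$ is completed, it applies $g_\sigma(z)$ to $i$. It accepts when $\varphi(i)=1$. This DFA has at most $n$ states. On $\Sigma^L$ it computes $M(\cdot,z)$, ignoring the last $L\bmod b$ letters.

Let $\Lambda$ be the right-hand side of (2). The left inequality of (2) holds if $C$ is large. We have
$$H=\Omega(N),\qquad\Lambda=\Omega(\min\{L,2^{\Omega(N)}\}),\qquad R=\Omega(\min\{L,N\}).$$

Given a learner, run it on the stream of Section 4, padding each input with random letters to length $L$. Then read one more item, and accept if the hypothesis predicts its label. On the null stream the acceptance probability is $1/2$. On the real stream it is the expected accuracy for a uniform key. Theorem 4.1 gives the stated bound when $c$ is small. A successful learner has expected accuracy at least $9/16$, which exceeds this bound when $C$ is large. ∎

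The upper bounds in Section 2.5 are standard. There are at most $2^nn^{kn}\le2^{2N}$ automata, so with probability $3/4$ every automaton consistent with $O(N)$ examples has error at most $1/4$. The first strategy stores these examples. The second marks the automata that they refute. The third tests each automaton on $O(N)$ fresh examples and keeps the first that makes no mistake.

## 6 The Memory Needed to Learn PDFA

We now let the target generate its own input and then emit the label.

**Theorem 6.1.** *There are constants $c,C>0$ as follows. Let $k\ge2$, and let $w$ be a positive even integer with*
$$Cw\le n\le L\le2^w .$$
*There are a PDFA $D_0$ and a family of PDFA $(D_z)_{z\in Z}$, all with at most $n$ states and expected length at most $L$, such that $\mathrm L_1(D_0,D_z)=1$ for every $z$. Moreover, every streaming algorithm with memory at most $cLkn\log w$ that reads at most $2^{cn/w}$ strings satisfies:*

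1. *Its probabilities of accepting a stream from $D_0$ and a stream from $D_z$, for uniform $z$, differ by at most $2^{-cn/w}$.*
2. *It does not learn the family $(D_z)$.*

*Proof.* Suppose first that $k>k_0$. Write $\Sigma=\Gamma\cup\{\#\}$, and name two letters of $\Gamma$ as 0 and 1. Put
$$J=\lfloor(n-3)/w\rfloor,\qquad p=J/(L-1)\le1/w .$$

The automaton $D_z$ has *working states* $(i,j)\in[J]\times[w]$ and starts at $(1,1)$. From $(i,j)$ it emits each $\sigma\in\Gamma$ with probability $(1-p)/|\Gamma|$ and moves to $(i,g_\sigma(z_i)(j))$. With probability $p$ it emits $\#$. It then moves to $(i+1,j)$ if $i<J$. If $i=J$, it moves to $q_+$ or $q_-$ according to the sign of $\varphi(j)$. The states $q_+$ and $q_-$ emit 0 and 1 respectively and move to a last state, which stops.

There are $Jw+3\le n$ states, and the expected length is $J/p+1=L$. The string generated is $u_1\#\cdots u_J\#$ followed by a letter that encodes $M(a,z)$, where $a=(u_1,\dots,u_J)$. The distribution of $a$ does not depend on $z$. Let $D_0$ generate $a$ in the same way and append a uniform label, which takes $J+2$ states. Then $\mathrm L_1(D_0,D_z)=1$.

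Let $l=\lfloor1/(256p)\rfloor$, so that $l\ge1/(512p)$. The lengths of the $u_i$ are independent, and each is below $l$ with probability at most $pl\le1/256$. By Hoeffding's inequality, more than $J/128$ of them are below $l$ with probability at most $e^{-J/2^{15}}$.

Condition on this not happening, and on all lengths being below a sufficiently large finite bound. The resulting distribution $P$ is $l$-admissible, and the discarded event has probability at most $2e^{-J/2^{15}}$.

Take $\Lambda=(Jl/128)\log(1/\lambda)$. Then $\Lambda=\Omega(L)$ and $\Lambda\le L\le2^w\le2^{h/4}$, so (2) holds for large $C$. Also $H=Jh=\Omega(kn\log w)$ and $R=\Omega(n)$. By Theorem 4.1, an algorithm as in the statement that reads $T$ strings has advantage at most
$$2^{-c_1R}+4Te^{-J/2^{15}}.$$
Since $J=\Omega(n/w)$, this is at most $2^{-cn/w}$ for small $c$ and large $C$. This proves part 1 for $k>k_0$.

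If $k\le k_0$, fix a constant $b$ with $2^b>k_0$. Apply the construction with $2^b$ letters and parameters $\lfloor n/2^b\rfloor$, $\lfloor L/b\rfloor$ and $w$. Write each letter as $b$ bits, using two letters of $\Sigma$. Each state is replaced by a binary tree of fewer than $2^b$ states, which emit the bits with their conditional probabilities. The encoding is injective and can be applied to each item of a stream. So part 1 carries over, with other constants.

For part 2, let $\mathrm{enc}(a,y)$ be the string that encodes input $a$ and label $y$. Given a hypothesis $\hat D$, predict for $a$ a label $y$ that maximizes $\hat D(\mathrm{enc}(a,y))$. If the prediction is wrong for $D_z$, then the two strings $\mathrm{enc}(a,\pm1)$ together contribute at least the probability of $a$ to $\mathrm L_1(D_z,\hat D)$. Therefore
$$\mathbb P[\text{wrong prediction}]\le\mathrm L_1(D_z,\hat D).\tag{4}$$
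Run a learner, read one more string, and accept if its label is predicted correctly. This accepts with probability at least $9/16$ under each $D_z$, and with probability $1/2$ under $D_0$. After decreasing $c$ to pay for the extra string, and increasing $C$, this contradicts part 1. ∎

Taking $w=2\lceil n^\theta\rceil$ gives the lower bound announced in Section 2.5. The matching upper bound is a routine use of the minimum distance estimate (Devroye and Lugosi, 2001).

**Proposition 6.2.** *For $n\ge2$ and $L\ge1$, PDFA with at most $n$ states and expected length at most $L$ can be learned from $O(N)$ strings with memory $O(NL\log k)$.*

*Proof.* Consider the sets $\{u:D(u)>D'(u)\}$, where $D$ and $D'$ are PDFA with at most $n$ states. The *skeleton* of a PDFA lists its transitions of positive probability and the states that may stop. There are at most $(n+1)^{kn}2^n$ skeletons.

Fix two skeletons. On strings generated by both, $\log D(u)-\log D'(u)$ is a linear function of the $d=2n(k+1)$ counts of transitions and stops. On other strings, membership in the set depends only on the skeletons. By Sauer's lemma, our sets induce at most $((n+1)^{kn}2^n)^2(et/d)^d$ subsets of any $t\ge d$ strings. Their VC dimension is therefore $O(N)$.

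With $T=O(N)$ examples, the empirical probabilities of all these sets are within $1/16$ of the true ones with probability at least $7/8$. With probability at least $7/8$, the total length of the examples is at most $8TL$, and then we store them. Output any PDFA $\hat D$ with at most $n$ states that matches the empirical probabilities within $1/16$. When both events hold, the target $D$ qualifies, and for $U=\{u:\hat D(u)>D(u)\}$ we get
$$\mathrm L_1(\hat D,D)=2(\hat D(U)-D(U))\le1/4 . \qquad ∎$$

## 7 Distinguishable Targets and Changes in the Target

The targets of Theorem 6.1 have distinguishability exponentially small in $J$, so the theorem is consistent with the guarantees of Balle et al (2014). A small perturbation makes them distinguishable. This shows that the factor $1/\mu^2$ in the sample size is forced on every learner with less memory than the batch sample takes.

**Theorem 7.1.** *There are constants $c,C>0$ as follows. Let $k>k_0$, let $w$ be a positive even integer with $Cw\le n\le L\le2^w$, and let $0<\mu\le1/(4kn)$. Every streaming learner for $\mu$-distinguishable PDFA with at most $n$ states and expected length at most $L$ uses memory more than $cLkn\log w$, or reads more than*
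$$\min\Big\{2^{cn/w},\ \frac{c}{kLn^2\mu^2}\Big\}$$
*strings.*

*Proof.* Number the working states of $D_z$ from 1 to $Jw$. Each of them emits each letter of $\Gamma$ with the same probability $\beta\in[1/(2k),1/4]$. At the $i$th working state, change the probabilities of the letters 0 and 1 to $\beta+i\mu$ and $\beta-i\mu$. Call the result $D'_z$. Its length distribution is that of $D_z$.

The prefix 0 now has probabilities in $[1/(2k),1/2]$ at the working states, and these are at least $\mu$ apart. At the other three states it has probability 0 or 1, and the prefixes 0 and 1 separate these three states from each other. So $D'_z$ is $\mu$-distinguishable.

At each state, the Kullback–Leibler divergence of the new emission probabilities from the old ones is at most their $\chi^2$ divergence. This is at most $2(n\mu)^2/\beta\le4kn^2\mu^2$. By the chain rule, the divergence for $T$ strings is at most $4TLkn^2\mu^2$, in natural units.

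Suppose a learner reading $T\ge1$ strings violates the theorem. By Pinsker's inequality, if $c$ is small then the streams from $D_z$ and $D'_z$ are within total variation distance $0.01$. In particular $\mathrm L_1(D_z,D'_z)\le0.02$. When run on $D_z$, the learner thus achieves $\mathrm L_1(D_z,\hat D)\le0.27$ with probability at least $0.74$. By (4), it predicts the next label with probability at least $0.74\cdot0.73>0.54$. For large $C$ this contradicts part 1 of Theorem 6.1. ∎

Balle et al (2014) also give a change detector that monitors how often each state is visited, and they observe that it can miss large changes. Every detector with limited memory has this weakness.

**Corollary 7.2.** *Take the setting of Theorem 6.1, with a smaller $c$. A stream is drawn from $D_0$ up to a known time, after which it may switch to some $D_z$. For every detector with memory at most $cLkn\log w$, there is a $z$ for which the switch increases the probability of an alarm within the next $2^{cn/w}$ strings by at most $2^{-cn/w}$.*

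*Proof.* Simulate the initial part of the stream from the seed, and use one more bit to record whether an alarm is raised afterwards. Part 1 of Theorem 6.1 bounds the increase on average over $z$. ∎

## 8 Conclusions and Future Work

Over a fixed alphabet and for a wide range of lengths, we have determined up to a constant factor the memory needed to learn DFA and PDFA from a stream. It is the size of the batch sample, unless exponentially many examples are read. So a sketching method that saves memory has to rely on a further assumption about the target, such as distinguishability, even when running time is ignored.

Several questions remain. For growing alphabets, our upper and lower bounds differ by a factor $\log k$. For PDFA, the lower bound holds up to $2^{\Omega(n/w)}$ examples, against $2^{\Omega(N)}$ for DFA, and we do not know whether the occasional short strings of a PDFA make this difference real. It would also be interesting to find the dependence on the accuracy parameter, and to decide whether a second pass over the stream removes the factor $L$.

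## A Technical Results

This appendix proves Theorem 3.1. We encode the words of an error-correcting code in permutations. We then show that a vector almost fixed by the generators is almost fixed by a large abelian subgroup, and finally pass from that subgroup to the whole group.

### A.1 Results on Finite Groups

We use three published theorems.

**Theorem A.1** (Kassabov, 2007a)**.** *There are constants $d$ and $\kappa>0$ such that, for all large $w$, $\mathrm{Alt}(w)$ has a subset $S$ of at most $d$ elements with the following property. In every representation $\rho$ without nonzero invariant vectors, every vector $f$ satisfies $\max_{s\in S}\|\rho(s)f-f\|\ge\kappa\|f\|$.*

Subtracting the invariant component of $f$ shows that, in any representation and for any $g\in\mathrm{Alt}(w)$,
$$\|\rho(g)f-f\|\le(2/\kappa)\max_{s\in S}\|\rho(s)f-f\|.\tag{5}$$

**Theorem A.2** (Liebeck and Shalev, 2001)**.** *If $\mathcal K$ is a nontrivial conjugacy class of a finite nonabelian simple group $G$, then every element of $G$ is a product of $O(\log|G|/\log|\mathcal K|)$ elements of $\mathcal K$.*

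**Theorem A.3** (Hall, 1952)**.** *If $E$ is a finite abelian group and $y:E\to E$ satisfies $\sum_ay(a)=0$, then $y$ is the difference of two permutations of $E$.*

### A.2 The Generators

Let $m$ be the largest power of 16 with $256m\le w$, so that $256m>w/16$. We may assume $m>2^{40}$. Let $F\subset E$ be the fields with 16 and $m$ elements, and $\mathrm{Tr}:E\to F$ the trace. Put $r=\lfloor|\Gamma|/4\rfloor$, and assume $r\ge d$.

There is an $E$-linear code $\mathcal C_0\subseteq E^r$ of dimension $\lceil r/20\rceil$ whose nonzero words have fewer than $r/10$ zeros. Indeed, take a random linear map into $E^r$ from a space of that dimension. The domain has at most $2m^{r/20}$ one-dimensional subspaces. Each fails with probability at most $2^rm^{-r/10}$, and $2^{r+1}m^{-r/20}<1$. We order the coordinates so that the first is not identically zero on $\mathcal C_0$.

Let $\mathcal C$ be the space of polynomials $y(t)$ with coefficients in $\mathcal C_0$ and degree at most $D=m/16-1$. We write $y=(y^{(1)},\dots,y^{(r)})$ for the components. Let $X$ consist of those $x\in\mathcal C$ for which $x^{(1)}$ has coefficient 1 at $t^D$ and 0 at $t^{D-1}$. Then
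$$\log|X|=\big(\lceil r/20\rceil m/16-2\big)\log m=\Omega(|\Gamma|w\log w).$$

The map $(x,a)\mapsto x(t+a)$ from $X\times E$ to $\mathcal C$ is injective. Indeed $D$ is odd, so the coefficient of $t^{D-1}$ in $x^{(1)}(t+a)$ is $a$. Let $Y\subseteq\mathcal C$ be the image of this map.

For uniform $(j,\tau,\gamma)\in[r]\times E\times E$, define the random $F$-linear form $\eta(y)=\mathrm{Tr}(\gamma\,y^{(j)}(\tau))$ on $\mathcal C$. Choosing $\tau$, $j$ and $\gamma$ in that order, we see that every $y\ne0$ satisfies
$$\mathbb P[\eta(y)\ne0]\ge\tfrac{15}{16}\cdot\tfrac9{10}\cdot\tfrac{15}{16}>\tfrac34 .\tag{6}$$

Identify $256m$ points of $[w]$ with the triples $(a,u,v)\in E\times F^2$. Permutations defined on triples fix the other points. All those defined below are even. Either they act only on $a$, and so consist of 256 copies of one permutation, or they act on each fiber $\{a\}\times F^2$ by an element of the perfect group $\mathrm{AGL}_8(\mathbb F_2)$.

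Let $G=\mathrm{Alt}(w)^X$. An element of $G$ is *diagonal* if all its coordinates are equal.

A polynomial of degree less than $m-1$ sums to zero over $E$. By Theorem A.3, in characteristic 2, we can write $x^{(j)}=\pi_{x,j}+\pi'_{x,j}$ as functions on $E$, where $\pi_{x,j}$ and $\pi'_{x,j}$ are permutations. Let $\Pi_j\in G$ act in coordinate $x$ by $(a,u,v)\mapsto(\pi_{x,j}(a),u,v)$, and define $\Pi'_j$ in the same way. The elements $g_\sigma$ are as follows:

- $2r$ letters are assigned the elements $\Pi_j$ and $\Pi'_j$;
- $r$ letters are assigned the diagonal copies of the elements of $S$, as evenly as possible;
- the remaining letters, at least a quarter of $\Gamma$, are assigned the identity.

Fix a representation $\rho$ of $G$ without nonzero invariant vectors, and a unit vector $f$. Put
$$\Delta(g)=\|\rho(g)f-f\|,\qquad\varepsilon^2=\mathbb E_\sigma\Delta(g_\sigma)^2 .$$
Note that $\varepsilon\le2$, $\Delta(g^{-1})=\Delta(g)$ and $\Delta(gg')\le\Delta(g)+\Delta(g')$. Our aim is to prove that $\varepsilon=\Omega(1)$.

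Each element of $S$ is used by a constant fraction of the letters. By (5), $\Delta(g)=O(\varepsilon)$ for every diagonal $g$. Also $\mathbb E_j[\Delta(\Pi_j)+\Delta(\Pi'_j)]=O(\varepsilon)$.

For a function $\theta:Y\to F$, let $U_\theta\in G$ act in coordinate $x$ by
$$(a,u,v)\mapsto(a,\,u+\theta(y)v,\,v),\qquad y=x(t+a).$$

**Lemma A.4.** $\mathbb E_\eta\Delta(U_\eta)=O(\varepsilon)$.

*Proof.* Consider the diagonal elements $Q:(a,u,v)\mapsto(a,u+\mathrm{Tr}(\gamma a)v,v)$ and $B:(a,u,v)\mapsto(a+\tau,u,v)$. In coordinate $x$, the product
$$B^{-1}\,(\Pi_j^{-1}Q\,\Pi_j)\,(\Pi_j'^{-1}Q\,\Pi'_j)\,B$$
fixes $a$ and $v$, and adds $\mathrm{Tr}(\gamma x^{(j)}(a+\tau))v$ to $u$. So it equals $U_\eta$. Now use the subadditivity of $\Delta$ and take expectations. ∎

### A.3 Almost Invariance under Translations

Let $V_1\le\mathrm{Alt}(w)$ be the group of permutations that translate each fiber $\{a\}\times F^2$ by its own vector. Put $V=V_1^X$, which we identify with $F^Y\times F^Y$. Let $P_V$ be the orthogonal projection onto the $V$-invariant vectors.

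**Lemma A.5.** $\|f-P_Vf\|^2=O(\varepsilon)$.

*Proof.* Fix a nontrivial additive character $\chi$ of $F$. The characters of $V$ are
$$(u,v)\mapsto\chi\Big(\sum_{y\in Y}\big(\alpha(y)u(y)+\beta(y)v(y)\big)\Big),\qquad\alpha,\beta\in F^Y .$$
Let $\nu(\alpha,\beta)$ be the squared norm of the projection of $f$ onto the corresponding eigenspace. Then $\nu$ is a probability measure, and we must bound its mass outside $(0,0)$.

The operator $\rho(U_\theta)$ permutes the eigenspaces according to $(\alpha,\beta)\mapsto(\alpha,\beta+\theta\alpha)$. The diagonal element that exchanges $u$ and $v$ permutes them according to $(\alpha,\beta)\mapsto(\beta,\alpha)$. If $g$ is one of these elements and $\mathcal B$ is a set of pairs, comparing the projections of $f$ and $\rho(g)f$ gives
$$|\nu(g\mathcal B)-\nu(\mathcal B)|\le2\Delta(g).\tag{7}$$

Choose $F$-linear coordinates on $\mathcal C$. Let $\operatorname{ord}\alpha$ be the least degree of a polynomial $q$ over $F$ in these coordinates such that $\sum_{y\in Y}\alpha(y)q(y)\ne0$, and put $\operatorname{ord}0=\infty$. Every function $\mathcal C\to F$ is a polynomial, so every $\alpha\ne0$ has finite order. If two functions have different orders, the order of their sum is the smaller one.

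We claim that
$$1\le\operatorname{ord}\alpha<\infty\quad\Longrightarrow\quad\mathbb P_\eta[\operatorname{ord}(\eta\alpha)<\operatorname{ord}\alpha]\ge3/4 .\tag{8}$$
Take a monomial of degree $\operatorname{ord}\alpha$ whose sum against $\alpha$ is nonzero. Write it as $\zeta q$, where $\zeta$ is a coordinate. The vector $y^*=\sum_y\alpha(y)q(y)\,y\in\mathcal C$ has $\zeta(y^*)\ne0$, so it is nonzero. Since $\sum_y\eta(y)\alpha(y)q(y)=\eta(y^*)$, the claim follows from (6).

Split the nonzero pairs into $\mathcal B_<$, $\mathcal B_=$ and $\mathcal B_>$, according to whether $\operatorname{ord}\alpha$ is less than, equal to or greater than $\operatorname{ord}\beta$. Let $\mathcal B_0$ be the set of pairs in which one of the orders is zero, and put $s=\nu(\mathcal B_<)+\nu(\mathcal B_=)$.

The pairs outside $\mathcal B_0$ are those with $\sum_y\alpha(y)=\sum_y\beta(y)=0$. These are exactly the characters that are trivial on the subgroup of constant translations. That subgroup consists of diagonal elements, so averaging over it moves $f$ by $O(\varepsilon)$. Hence $\nu(\mathcal B_0)=O(\varepsilon^2)=O(\varepsilon)$.

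The exchange of $u$ and $v$ maps $\mathcal B_>$ onto $\mathcal B_<$. The diagonal element $U_1$ maps $\mathcal B_<$ into $\mathcal B_=$. By (7),
$$\nu(\mathcal B_>)\le\nu(\mathcal B_<)+O(\varepsilon)\le s/2+O(\varepsilon).$$

On the other hand, a pair in $(\mathcal B_<\cup\mathcal B_=)\setminus\mathcal B_0$ has $1\le\operatorname{ord}\alpha\le\operatorname{ord}\beta$ and $\alpha\ne0$. By (8), $U_\eta$ sends it into $\mathcal B_>$ with probability at least $3/4$. By (7) and Lemma A.4,
$$\tfrac34\big(s-\nu(\mathcal B_0)\big)\le\mathbb E_\eta\,\nu(U_\eta^{-1}\mathcal B_>)\le\nu(\mathcal B_>)+O(\varepsilon).$$
Together these give $3s/4\le s/2+O(\varepsilon)$. So both $s$ and $\nu(\mathcal B_>)$ are $O(\varepsilon)$. ∎

### A.4 Proof of Theorem 3.1

The group $V_1$ contains an involution that moves $256m$ points. Its conjugacy class in $\mathrm{Alt}(w)$ has at least $(128m)!/2=2^{\Omega(w\log w)}$ elements. By Theorem A.2, each $s\in S$ is a product of at most $b=O(1)$ conjugates of it. So there are conjugates $V^{(1)},\dots,V^{(t)}$ of $V_1$, with $t\le bd$, such that each $s\in S$ is a product of at most $b$ elements of their union.

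Consider a nontrivial irreducible representation of $\mathrm{Alt}(w)$, and let $Q_i$ be the projection onto its $V^{(i)}$-invariant vectors. For a unit vector $e_0$, put $e_i=Q_ie_{i-1}$ and
$$\xi^2=1-\|e_t\|^2=\sum_{i=1}^t\|e_i-e_{i-1}\|^2 .$$
Then $\|e_0-e_i\|\le\sqrt t\,\xi$. Since $V^{(i)}$ fixes $e_i$, each of its elements moves $e_0$ by at most $2\sqrt t\,\xi$. Theorem A.1 gives $\kappa\le2b\sqrt t\,\xi$. Therefore $\|Q_t\cdots Q_1\|\le\lambda_1$ for a constant $\lambda_1<1$.

Now let $P_i$ be the projection onto the $(V^{(i)})^X$-invariant vectors of $\rho$. Every irreducible component of $\rho$ is a tensor product, over $x\in X$, of irreducible representations of $\mathrm{Alt}(w)$, and at least one factor is nontrivial. On such a component, $P_t\cdots P_1$ is the tensor product of the corresponding operators $Q_t\cdots Q_1$. Hence $\|P_t\cdots P_1\|\le\lambda_1$.

Each $(V^{(i)})^X$ is conjugate to $V$ by a diagonal element. By Lemma A.5,
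$$\|f-P_if\|\le\|f-P_Vf\|+O(\varepsilon)=O(\sqrt\varepsilon).$$
Telescoping gives
$$1-\lambda_1\le\|f-P_t\cdots P_1f\|\le\sum_{i=1}^t\|f-P_if\|=O(\sqrt\varepsilon).$$
So $\varepsilon\ge\varepsilon_0$ for a constant $\varepsilon_0>0$. Finally, at least a quarter of the $g_\sigma$ are the identity, and therefore
$$\|\mathbb E_\sigma\rho(g_\sigma)f\|^2=1-\tfrac12\,\mathbb E_{\sigma,\sigma'}\|\rho(g_\sigma)f-\rho(g_{\sigma'})f\|^2\le1-\varepsilon_0^2/4 .$$
The theorem follows with $\lambda=\max\{1/2,(1-\varepsilon_0^2/4)^{1/2}\}$. ∎
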